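# Hardness of Strongly Polynomial Approximation for Deterministic Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMahan (2024) gave a relative fully polynomial-time approximation scheme (FPTAS) for deterministic policies in constrained reinforcement learning (CRL). Its operation count is quadratic in the logarithm of the reward range and in $L=\log(1/p_{\min})$, where $p_{\min}$ is the smallest positive transition probability. We determine how much of this dependence can be removed. With three states and two actions, a strongly polynomial algorithm with approximation ratio $2^{H^{0.99}}$ at horizon $H$ would imply $\mathsf{PSPACE}=\mathsf P^{\mathrm{PosSLP}}$ and collapse the counting hierarchy. This holds for expectation, almost sure, and anytime constraints. For the latter two, that equality is also sufficient for a strongly polynomial FPTAS. We then eliminate the reward range, reduce the exponent of $L$ to one, and prove matching lower bounds on that exponent.

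## 1 Introduction

Models of safety-critical systems mix routine events with very rare ones. Unconstrained planning is indifferent to this, since backward induction performs the same number of arithmetic operations whatever the probabilities are. The classical budgeted problems behave similarly. Knapsack and restricted shortest path have *strongly polynomial* approximation schemes, whose operation counts depend only on the dimensions of the input and the accuracy (Ibarra and Kim, 1975; Hassin, 1992).

Deterministic CRL generalizes all three problems. Given a constrained Markov Decision Process (cMDP) with $S$ states, $A$ actions, and horizon $H$, it seeks the most valuable deterministic policy whose cost is at most a budget $B$. For non-negative rewards, McMahan (2024) computes a feasible policy with relative error $\epsilon$ in
$$O\!\left(H^5S^4A\,\log^2\!\big(r_{\max}/(r_{\min}p_{\min})\big)\big/\epsilon^2\right)\tag{1}$$
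operations, reading $r_{\min}$ and $p_{\min}$ as the smallest positive entries. That work asks whether a faster scheme exists. The logarithm in (1) is absent for each of the three special cases, so we ask:

> *Can deterministic CRL be approximated in a number of operations that is independent of the numbers in the model?*

A negative answer faces two obstacles. First, the approximation problem is solvable in polynomial time, so no ordinary hardness reduction applies. Second, encoding an NP-hard problem in very long numbers would be weak evidence, because unit-cost arithmetic may itself be able to solve NP-hard problems (Bürgisser and Jindal, 2024). We need hardness for a class believed to exceed the power of such arithmetic.

**Past Work.** Exact optimization is NP-hard for expectation constraints (Feinberg, 2000) and for almost sure and anytime constraints (McMahan and Zhu, 2024). McMahan (2025) handles more general constraints by allowing a small violation of the budget. The inapproximability results in this line concern chance constraints or multiple constraints, where feasibility is already hard. We know of no earlier lower bound on the numerical factor in (1).

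**Our Contributions.** We give a negative answer and identify the assumption it requires.

1. Approximation within $2^{H^{1-\eta}}$, for any $\eta>0$, is PSPACE-hard when probabilities are written in floating point (Theorem 1). Hence no strongly polynomial algorithm achieves this ratio unless the counting hierarchy collapses (Theorem 2). For expectation constraints, exceeding the budget by the same factor does not help.
2. For almost sure, anytime, and budget-relaxed expectation constraints, a strongly polynomial FPTAS exists *if and only if* $\mathsf{PSPACE}=\mathsf P^{\mathrm{PosSLP}}$ (Theorem 3).
3. The bound (1) improves to $\tilde O(H^4S^4AL/\epsilon^2)$ (Theorem 4). The exponent of $L$ is unconditionally optimal for algorithms that tabulate their policy. Under the Strong Exponential Time Hypothesis (SETH), even estimating the value requires $L^{1-o(1)}$ time (Theorem 5).

The characterization rests on three ideas: (1) gap games, (2) exponent encoding, and (3) scale compression. Interactive proofs yield a game in which the chance of hitting an exact sum is hard to estimate. We store that sum in the exponent of a survival probability, so that the budget forbids small sums and the objective ignores large ones. For the converse, we compress arbitrary probabilities into short exponents using only multiplications and comparisons.

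### 1.1 Related Work

**Strongly Polynomial Algorithms.** Alon and Halman (2022) obtain strongly polynomial schemes for a class of monotone dynamic programs. Hochbaum (1994) rules out strongly polynomial algorithms for nonlinear allocation. Closest in spirit, Bringmann et al. (2019) show that strongly polynomial approximation of directed all-pairs shortest paths is equivalent to the exact min-max product. There, a polynomial factor is at stake, while here polynomial time itself is lost. Recent lower bounds for unconstrained MDPs concern particular methods, such as policy iteration (Zhong and Ye, 2026).

**Hard Stochastic Games.** Condon et al. (1997) derive inapproximability of stochastic problems from interactive proofs, and our Lemma 1 is a subset-sum form of that idea. Haase and Kiefer (2015) prove PSPACE-hardness of exact cost-probability questions in acyclic MDPs. Exact hardness is compatible with an FPTAS and gives no approximation gap.

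**Arithmetic Complexity.** We rely on the analysis of unit-cost arithmetic by Allender et al. (2009). Moving sums into exponents goes back at least to Yuval (1976), and without coin flips our instances resemble product knapsack (Pferschy et al., 2021). Our converse follows the pattern of the transfer theorems of Fournier and Koiran (2000) and uses the rounding method of Frank and Tardos (1987).

## 2 Criteria and Models

This section fixes the problem and the two models of computation.

**Constrained Markov Decision Processes.** A cMDP $M$ has transition probabilities $P_h(s'\mid s,a)$, rewards $r_h(s,a)\ge0$, costs $c_h(s,a)$ for $h\in[H]$, and an initial state $s_0$. A policy $\pi$ maps histories to actions deterministically. Its value $V^\pi$ is its expected total reward. We write $L=\max\{1,\log_2(1/p_{\min})\}$.

**Cost Criteria.** The cost $C^\pi$ is one of the following:

- *Expectation:* the expected total cost.
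- *Almost sure:* the largest total cost of a trajectory with positive probability.
- *Anytime:* the largest cost of a nonempty prefix of such a trajectory.

All three are *time-space recursive* (TSR) in the sense of McMahan (2024). This means that playing $a$ in state $s$ at time $h$, and then incurring cost $C_t$ from each successor $t\in[S]$, costs $c_h(s,a)+g(1)$, where
$$g(S+1)=0,\qquad g(t)=\alpha\big(\beta(P_h(t\mid s,a),C_t),\,g(t+1)\big).$$
Here $\alpha$ and $\beta$ take $O(1)$ operations, $\alpha$ is non-decreasing, and $g(1)$ is non-decreasing in each $C_t$. Costs at time $H+1$ are zero.

**Objective.** Let $V^*(B)=\max\{V^\pi:C^\pi\le B\}$, abbreviated $V^*$. Backward induction decides feasibility, so we consider only feasible instances.

**Definition 1 (Approximation).** An *$R$-approximation* outputs a number in $[V^*(B)/R,\,V^*(B)]$. For expectation constraints with non-negative costs and $B>0$, a *relaxed* $R$-approximation outputs a number in $[V^*(B)/R,\,V^*(RB)]$.

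**Floating-Point Model.** The algorithm is a Turing machine, and each number is written as $b2^{-e}$ with integers $b,e$ in binary. The probability of entering an absorbing state without rewards or costs may be left implicit.

**Arithmetic Model.** The algorithm also has registers for the input numbers and the constants $0,1$. It can apply $+,-,\times,\div$ and comparisons at unit cost. It is *strongly polynomial* if it takes $\mathrm{poly}(H,S,A)$ steps, or $\mathrm{poly}(H,S,A,1/\epsilon)$ steps for an FPTAS.

We do not restrict the bit length of intermediate numbers. This makes our lower bounds stronger, and Theorem 3 uses the same convention. The lower bounds also permit a unit-cost instruction that rounds a positive number down to a power of two.

PosSLP is the problem of deciding whether a straight-line program over $\{0,1,+,-,\times\}$ computes a positive integer. Allender et al. (2009) proved that it lies in the counting hierarchy $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$, which is contained in $\mathsf{PSPACE}$.

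## 3 Hardness of Approximation

In this section, we reduce every PSPACE language to CRL with three states.

**Gap Games.** We begin with a problem that has a large gap but involves an equality test.

**Definition 2 (Sum Game).** A *sum game* $G$ has non-negative integer weights $w_1,\dots,w_m$, a non-negative integer target $T$, and a set of coin positions in $\{2,\dots,m\}$. Bits $z_1,\dots,z_m$ are set in order. A bit at a coin position is uniformly random. Every other bit is chosen by a player who sees the earlier bits. The player wins if $w\cdot z=T$, and $\omega(G)$ denotes the best winning probability.

**Lemma 1 (Gap).** *Fix $\eta\in(0,1)$ and let $R=2^{(m+1)^{1-\eta}}$. With weights in binary, it is PSPACE-hard to distinguish $\omega(G)=1$ from $\omega(G)\le R^{-2}$, even when $4\le R\le2^{m/2}$.*

**Exponent Encoding.** One budget can enforce only one side of the equality $w\cdot z=T$. An additive reward could penalize the other side, but an approximation would not notice a sum that is off by one. We instead make each unit of weight multiply the survival probability by $4^{-m}$. Overshooting the target by one then destroys almost all of the value.

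**Definition 3 (Game MDP).** The cMDP $M_G$ has states $\{0,1,\bot\}$, actions $\{0,1\}$, initial state $0$, and horizon $H=m+1$. The state $\bot$ is absorbing, and the other two are *live*. Let $\theta=4^{-mT}$.

1. In a live state at time $h\le m$, the bit $z_h$ is the current state if $h$ is a coin position, and the action otherwise. The process moves to each live state with probability $\frac12\,4^{-mw_hz_h}$, and otherwise to $\bot$.
2. In a live state at time $m+1$, action $1$ *claims* a reward of $1$. Both actions lead to $\bot$. There are no other rewards.
3. For the expectation criterion, $c=r$ and $B=\theta$.
4. For the other two criteria, a live step $h\le m$ costs $w_h(1-z_h)$, claiming costs $T$, all else is free, and $B=\sum_hw_h$.

A policy is *honest* if it never claims when $w\cdot z<T$.

**Lemma 2 (Encoding).** *Under each criterion, the feasible policies of $M_G$ are exactly the honest ones. For expectation, this remains true for every budget in $[\theta,2^m\theta)$. Moreover,*
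$$\theta\,\omega(G)\le V^*\le\theta\,\big(\omega(G)+4^{-m}\big).$$

**Theorem 1 (Floating-Point Hardness).** *Fix $\eta\in(0,1)$ and any of the three criteria. In the floating-point model, $2^{H^{1-\eta}}$-approximation is PSPACE-hard, even with three states, two actions, non-negative costs, and rewards in $\{0,1\}$. The same holds for relaxed approximation.*

The binary encoding of $M_G$ is exponentially long, so Theorem 1 is consistent with (1).

**Arithmetic Algorithms.** Repeated squaring builds the numbers in $M_G$ in polynomially many steps, so the hardness transfers to the arithmetic model. It also applies to algorithms that never report a value. A *controller* is an arithmetic algorithm that receives the instance and a history and returns the next action.

**Theorem 2 (Arithmetic Hardness).** *Fix $\eta\in(0,1)$ and any of the three criteria, and let $R=2^{H^{1-\eta}}$.*

1. *A strongly polynomial $R$-approximation, relaxed or not, implies $\mathsf{PSPACE}=\mathsf P^{\mathrm{PosSLP}}$.*
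2. *A strongly polynomial controller whose policy is always feasible and has value at least $V^*/R$ implies $\mathsf{PSPACE}=\mathsf{PP}^{\mathrm{PosSLP}}$.*

*In either case, the counting hierarchy collapses and equals $\mathsf{PSPACE}$.*

**Remark 1 (Source of Hardness).** Under the expectation constraint of $M_G$, a randomized policy can mix the unconstrained optimum with never claiming. The randomized optimum is therefore the minimum of $B$ and the unconstrained value, which backward induction computes. If instead the transitions are deterministic, then $L=1$ and Theorem 4 below is strongly polynomial. These hard instances need deterministic policies and random transitions together.

## 4 An Exact Characterization

We now show that the assumption in the first part of Theorem 2 cannot be weakened.

**Scale Compression.** A PSPACE machine cannot read arbitrary real inputs, or even their exponents. However, the value of a policy is a sum of products of input numbers. To approximate it, we only need to compare those products up to small factors. Such comparisons are linear in the logarithms of the inputs, and short integers can reproduce them.

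**Lemma 3 (Compression, after Frank and Tardos).** *Given $y\in\mathbb R^n$ and a positive integer $N$, one can compute in $\mathrm{poly}(n,\log N)$ time an integer vector $\bar y$, written in binary, such that*
$$\operatorname{sign}(b\cdot\bar y)=\operatorname{sign}(b\cdot y)\quad\text{for all }b\in\mathbb Z^n\text{ with }\|b\|_1\le N.$$
*The procedure accesses $y$ only by querying signs of integer combinations whose coefficients have polynomially many bits.*

For $y_i=\log x_i$, each query compares a product $\prod_ix_i^{b_i}$ with $1$. An arithmetic algorithm can answer it by repeated squaring, without computing a logarithm.

**Theorem 3 (Equivalence).** *Consider almost sure constraints, anytime constraints, or expectation constraints with relaxed approximation. For each of these problems and each $\eta\in(0,1)$, the following are equivalent.*

1. *There is a strongly polynomial FPTAS.*
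2. *There is a strongly polynomial $2^{H^{1-\eta}}$-approximation.*
3. $\mathsf{PSPACE}=\mathsf P^{\mathrm{PosSLP}}$.

In particular, an unconditional lower bound for these problems would prove $\mathsf P\ne\mathsf{PSPACE}$.

## 5 Optimal Dependence on Rare Transitions

Since $L$ cannot be removed, this section finds its exponent.

**Sparse Lists.** We keep the recursion over time and space from McMahan (2024), but store lists of (value, cost) pairs. Fix $\delta\in(0,1/2)$.

The operation $\mathrm{Trim}$ splits a list into bands. The pairs of value zero form one band. Each further band holds the pairs with values in $[u,(1+\delta)u]$, where $u$ is the smallest remaining value. Each band is then replaced by a single pair, made of its smallest value and its smallest cost.

**Fast Merging.** Combining all pairs from two lists would cost a factor $L^2$. When one value is negligible beside the other, however, we may as well use the cheapest pair of its list. Bringmann et al. (2019) make a similar split into close and distant pairs.

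**Definition 4 (Merge).** Mark one cheapest pair in each of the lists $X$ and $Y$. Form $(v+v',\alpha(c,c'))$ for all $(v,c)\in X$ and $(v',c')\in Y$ such that one of the two is marked or $\delta v<v'<v/\delta$. Trimming the result gives $\mathrm{Merge}(X,Y)$.

**Algorithm 1 (Sparse Solve).**

1. Set $F_{H+1}(s)=\{(0,0)\}$ for every $s$.
2. For $h=H,\dots,1$ and each state $s$:
   - For each action $a$, set $Y^a_{S+1}=\{(0,0)\}$. For $t=S,\dots,1$, with $p=P_h(t\mid s,a)$, set
   $$Y^a_t=\mathrm{Merge}\big(\{(pv,\beta(p,c)):(v,c)\in F_{h+1}(t)\},\;Y^a_{t+1}\big).$$
   - Set $F_h(s)=\mathrm{Trim}\{(r_h(s,a)+v,\;c_h(s,a)+c): a\text{ an action},\ (v,c)\in Y^a_1\}$.
3. Return the most valuable pair in $F_1(s_0)$ with cost at most $B$.

**Theorem 4 (Linear Dependence).** *For every TSR criterion and $\epsilon\in(0,1]$, one can compute a feasible policy of value at least $V^*/(1+\epsilon)$ in $\tilde O(H^4S^4AL/\epsilon^2)$ operations. The hidden factors are polylogarithmic in $H,S,A,L,1/\epsilon$ and independent of the rewards, costs, and budget.*

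**Matching Lower Bounds.** A policy has $Q$ *memory states* if it maintains $q_h\in[Q]$, acts as a function of $(h,s_h,q_h)$, and computes $q_{h+1}$ from $(h,s_h,q_h,s_{h+1})$. Both McMahan's algorithm and ours output a table for such a policy. Writing the table takes at least $Q$ steps.

**Theorem 5 (Tightness).** *The following hold for each of the three criteria, with three states and two actions.*

1. *There are instances with arbitrarily large $L$ and $H=O(\log L)$ on which every feasible policy of value at least $V^*/2$ needs $\Omega(L/\log L)$ memory states.*
2. *Under SETH, for every $\eta>0$, no $2$-approximation in the floating-point model runs in time $\mathrm{poly}(|M|)\,L^{1-\eta}$, where $|M|$ is the input length.*

## 6 Conclusions

We determined how the relative approximation of deterministic CRL depends on the numbers in the model. The reward range is irrelevant, and a nearly linear dependence on $\log(1/p_{\min})$ suffices. Removing that dependence would collapse the counting hierarchy, even at an approximation ratio nearly exponential in the horizon. This separates deterministic CRL from knapsack and restricted shortest path, although all three have an FPTAS.

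**Future Work.** Our lower bounds cover exactly feasible expectation constraints, but our converse requires a relaxed budget for that criterion. We do not know whether the relaxation is needed. Exact expected costs can also have $\Omega(L)$ bits, so Theorem 4 does not give linear bit complexity in $L$. Finally, we make no claim that its exponents of $H$, $S$, and $1/\epsilon$ are optimal.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

By Shamir (1992), every PSPACE language has a polynomial-time public-coin interactive proof with completeness $1$ and soundness error at most $1/2$. Fix an input. The transcript is a bit string in which the verifier's bits are fair coins and the prover chooses the rest. We prepend a dummy prover bit.

**Equations.** The verdict is computed from the transcript by a polynomial-size NAND circuit. After the transcript, let the player choose two bits $o,y$ for each gate, where $o$ is the alleged output. If the gate's input bits are $x,x'$, impose
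$$x+x'+2o+y=3.$$
This has a solution $y\in\{0,1\}$ exactly when $o=\mathrm{NAND}(x,x')$. Also impose $o=1$ for the output gate. The player can satisfy all equations exactly when the transcript is accepting. Let $m_0$ be the total number of bits.

**Repetition.** Play $k=(4m_0)^{\lceil1/\eta\rceil}$ copies in sequence, so that $m=km_0$. On a yes-input, the player can satisfy all equations with certainty. On a no-input, each copy succeeds with probability at most $1/2$ given the past, so all succeed with probability at most $2^{-k}$.

Multiply the $j$th equation by $6^j$ and add. Both sides of every equation lie in $\{0,\dots,5\}$, so no carries occur. The resulting equation $w\cdot z=T$ is thus equivalent to the system. Finally,
$$(m+1)^{1-\eta}\le2km_0/k^\eta\le k/2.$$
Hence $2^{-k}\le R^{-2}$ and $R\le2^{m/2}$. Padding $m_0$ with dummy bits ensures $R\ge4$. ∎

### A.2 Proof of Lemma 2

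Fix a policy $\pi$. Its live histories at time $m+1$ correspond to the strings $\sigma=(s_2,\dots,s_{m+1})\in\{0,1\}^m$. Each string determines bits $z(\sigma)$ and a final action $a(\sigma)$. Its history has probability $2^{-m}4^{-m\,w\cdot z(\sigma)}>0$. Therefore, for uniform $\sigma$,
$$V^\pi=\theta\cdot\mathbb E_\sigma\!\left[a(\sigma)\,4^{m(T-w\cdot z(\sigma))}\right].\tag{2}$$

**Feasibility.** If $\pi$ is honest, the quantity inside the expectation is always at most $1$, so $V^\pi\le\theta$. Otherwise it is at least $4^m$ for some $\sigma$, so $V^\pi\ge2^m\theta$. As $C^\pi=V^\pi$, this settles the expectation criterion.

The other two criteria coincide because costs are non-negative. A trajectory without a claim costs at most $\sum_hw_h=B$. A trajectory with a claim costs $B-w\cdot z+T$, which is at most $B$ exactly when $w\cdot z\ge T$.

**Value.** Let $\omega^\pi=\Pr_\sigma[w\cdot z(\sigma)=T]$. For honest $\pi$, equation (2) gives
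$$V^\pi\le\theta\,(\omega^\pi+4^{-m}).\tag{3}$$
Condition on the entries of $\sigma$ that are not at coin positions. Then $\pi$ becomes a legal strategy for $G$, since its action at time $h$ depends only on $s_2,\dots,s_h$. Thus $\omega^\pi\le\omega(G)$.

Conversely, play an optimal strategy for $G$ and claim exactly upon winning. This policy is honest and has value $\theta\,\omega(G)$. ∎

### A.3 Proof of Theorem 1

Take $G$ from Lemma 1. The floating-point description of $M_G$ can be written in polynomial time, and $R=2^{H^{1-\eta}}$. By Lemma 2, a yes-instance has $V^*\ge\theta$, while a no-instance has
$$V^*\le\theta\,(R^{-2}+4^{-m})\le2\theta/R^2\le\theta/(2R).$$
An $R$-approximation outputs at least $\theta/R$ in the first case and at most $\theta/(2R)$ in the second. A threshold $\theta2^{-j}$, with an integer $j$ computable from $m$, separates the two. For expectation, $R<2^m$ gives $V^*(RB)=V^*(B)$, so relaxation changes nothing. ∎

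### A.4 Proof of Theorem 2

**Simulation.** We simulate a strongly polynomial algorithm on $M_G$ in polynomial time with a PosSLP oracle. Represent each register by a numerator and a denominator, both computed by one growing straight-line program. Repeated squaring produces the inputs with polynomially many instructions. Each arithmetic operation adds $O(1)$ instructions, and each comparison takes $O(1)$ oracle queries.

If all integers so far have at most $\ell$ bits, then after one more step they have at most $2\ell+1$ bits. Thus $\log\ell$ remains polynomial. To round a register down to a power $2^e$, find $e\in[-\ell,\ell]$ by binary search with the oracle and build $2^e$ by repeated squaring.

**Values.** Simulating the approximation and comparing its output with the threshold from A.3 decides the problem of Lemma 1. Hence $\mathsf{PSPACE}\subseteq\mathsf P^{\mathrm{PosSLP}}$.

**Controllers.** Let $\pi$ be the controller's policy. On a yes-instance, (3) gives $\omega^\pi\ge1/R-4^{-m}\ge3R^{-2}$. On a no-instance, $\omega^\pi\le R^{-2}$. Given $\sigma$, we can compute $z(\sigma)$ with $m$ simulated calls to the controller. Comparing the number of winning strings with a threshold between these bounds is therefore a $\mathsf{PP}^{\mathrm{PosSLP}}$ computation.

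Since PosSLP lies in $\mathsf{CH}$, both oracle classes lie in a fixed level of $\mathsf{CH}\subseteq\mathsf{PSPACE}$. This gives the reverse inclusions and the collapse. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

We recall the Frank–Tardos argument to check that sign queries suffice. Given $\tilde u\in\mathbb Q^n$ and a rational $\xi\in(0,1)$, the algorithm of Lenstra et al. (1982) finds in polynomial time a vector $d\in\mathbb Z^n$ and an integer $q$ with
$$\|q\tilde u-d\|_\infty\le\xi,\qquad 1\le q\le K:=2^{n^2}\xi^{-n}.$$
We use $\xi=1/(4N)$.

If $y=0$, return $0$. Otherwise, find a coordinate $i$ maximizing $|y_i|$ and let $u=y/|y_i|$. Binary search with sign queries gives a rational $\tilde u$ with $\|\tilde u-u\|_\infty\le\xi/K$. The resulting $q,d$ satisfy $\|qu-d\|_\infty\le1/(2N)$. Define
$$y'=qy-|y_i|\,d=|y_i|\,(qu-d).$$
If $u_j\in\{0,\pm1\}$, then $qu_j-d_j$ is an integer of magnitude at most $1/2$, so $y'_j=0$. Thus $y'$ has smaller support than $y$.

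For $\|b\|_1\le N$, we have $q\,(b\cdot y)=|y_i|(b\cdot d)+b\cdot y'$ and $|b\cdot y'|\le|y_i|/2$. So $b\cdot y$ has the sign of $b\cdot d$ when that integer is nonzero, and the sign of $b\cdot y'$ otherwise. Recursively compress $y'$ to $\bar y'$, and return
$$\bar y=(N\|\bar y'\|_\infty+1)\,d+\bar y'.$$
The sign of $b\cdot\bar y$ obeys the same rule, which proves correctness.

There are at most $n$ rounds. In each, the new coordinates are integer combinations of two old ones with coefficients of size $O(K)$. Hence all queries and the output have polynomial length. ∎

### B.2 Proof of Theorem 3

Statement 1 implies statement 2 by taking $\epsilon=1$. Statement 2 implies statement 3 by Theorem 2. Now assume statement 3, and let $1/\epsilon$ be a positive integer.

**Terms.** For a positive-probability history $\tau$ ending in $s_h$ and an action $a$, the *reward term* is $r_h(s_h,a)$ times the product of the transition probabilities along $\tau$. Define *cost terms* likewise. Each term is a product of at most $H$ inputs. A policy's value, or expected cost, is the sum of the at most $D=HS^H$ terms that it uses.

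Let $\lambda=1+\epsilon/4$, and let $J$ be the least integer with $D\lambda^{-J}\le\epsilon/4$. Then $J$ is polynomial in $H,S,1/\epsilon$. Record which inputs are zero. Apply Lemma 3 with $N=J+2H$ to the logarithms of $\lambda$ and of the positive probabilities and rewards. For expectation constraints, also include $B$ and the positive costs.

The resulting integers decide every comparison between $\lambda^j\mu$ and $\kappa$ for $0\le j\le J$ in two cases: when $\mu$ and $\kappa$ are reward terms, and, for expectation, when $\mu$ is a cost term and $\kappa=B$.

**Scores.** Let $\kappa>0$ and $\mu\le\kappa$. The *$\kappa$-score* of $\mu$ is $\lambda^{-j}$ for the least $j\in\{0,\dots,J\}$ with $\lambda^j\mu\ge\kappa$, and is zero if there is none. A term with score $x$ satisfies $\kappa x\le\mu\le\kappa(\lambda x+\lambda^{-J})$. So any collection of at most $D$ terms, each at most $\kappa$, with total score $W$ satisfies
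$$\kappa W\le\sum\mu\le\kappa\,(\lambda W+\epsilon/4).\tag{4}$$

**Admissible Policies.** For almost sure and anytime constraints, call a policy *admissible* if it is feasible. Applying Lemma 3 to the costs and budget themselves, with $N=H+1$, gives short integers that decide whether any trajectory prefix is within budget.

For expectation constraints, call a policy admissible if each of its cost terms is at most $B$ and their total $B$-score is at most $1$. By (4), feasible policies are admissible, and admissible policies cost at most $(1+\epsilon)B$.

**Correctness.** Let $\mu^*$ be the largest reward term used by any admissible policy. If $\mu^*=0$, output $0$. Otherwise, let $W^*\ge1$ be the largest total $\mu^*$-score of the reward terms of an admissible policy. By (4), the best admissible value lies between $\mu^*W^*$ and $(1+\epsilon/2)\mu^*W^*$. Hence $\mu^*W^*$ is a valid output for ratio $1+\epsilon$.

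**Complexity.** Admissibility, scores, and the order of terms are determined by the short integers. All total scores are multiples of $(4/\epsilon+1)^{-J}$ and are at most $D$, so they have polynomially many bits.

An alternating polynomial-time machine can decide whether some admissible policy has reward score at least $W$. At each history, it existentially chooses an action and subtracts that action's scores from the current reward demand and cost allowance. It then existentially splits the remainders among the successors and universally picks one successor. At the end, it accepts if the demand is non-positive and the allowance is non-negative. Conditions on individual terms and trajectory prefixes are checked along the path. The same procedure can instead require that a given pair $(\tau,a)$ be used.

Alternating polynomial time equals $\mathsf{PSPACE}$ (Chandra et al., 1981). By enumeration, polynomial space therefore suffices to find a pair $(\tau,a)$ attaining $\mu^*$ and the number $W^*$. By statement 3, each bit of this answer is computable in $\mathsf P^{\mathrm{PosSLP}}$. An arithmetic algorithm answers a PosSLP query by running the queried program. It finally multiplies the original inputs along $(\tau,a)$ to obtain $\mu^*$, and outputs $\mu^*W^*$. ∎

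## C Proofs for Section 5

### C.1 Proof of Theorem 4

Set $\delta=\epsilon/(12HS)$. A list *$\gamma$-covers* $(v,c)$ if it contains a pair with value at least $v/\gamma$ and cost at most $c$. A trimmed list $(1+\delta)$-covers each original pair, and its positive values are more than a factor $1+\delta$ apart.

**Merging.** Suppose $\mathrm{Merge}$ skips the combination of $(v,c)$ and $(v',c')$. Then $v'\le\delta v$ or $v\le\delta v'$. Replace the less valuable pair with the marked pair of its list. This loses at most a factor $1+\delta$ in total value and does not increase $\alpha$. Hence $\mathrm{Merge}$ $(1+\delta)^2$-covers every combination. Since positive values are separated in both lists, it forms $O\big((|X|+|Y|)\,\delta^{-1}\log\delta^{-1}\big)$ combinations.

**Correctness.** When trimming a band, retain the back-pointers of its cheapest member. Then each $(v,c)\in F_h(s)$ describes a policy with cost $c$ and value at least $v$, whose memory is a list index. In particular, the returned policy is feasible.

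We claim that $F_h(s)$ covers the (value, cost) pair of every policy from $(h,s)$ with factor $(1+\delta)^{(2S+1)(H+1-h)}$. This is immediate for $h=H+1$. For $h\le H$, take a policy with first action $a$, and replace its continuations with their covering pairs in $F_{h+1}$. The cost does not increase, and the value drops by at most the inductive factor. Since $\alpha$ is non-decreasing, downward induction on $t$ shows that $Y^a_t$ covers the resulting partial value and partial cost $g(t)$ with factor $(1+\delta)^{2(S+1-t)}$. The last trim contributes one more factor $1+\delta$, proving the claim.

Algorithm 1 therefore loses a factor of at most $(1+\delta)^{3HS}\le e^{\epsilon/4}$.

**Complexity.** By induction, every positive stored value lies in $[p_{\min}^Hr_{\min},\,Hr_{\max}]$. Each trimmed list thus has length $O(\Lambda/\delta)$, where $\Lambda=HL+\log(Hr_{\max}/r_{\min})$. There are $HS^2A$ merges, so the total is $\tilde O(HS^2A\Lambda/\delta^2)$ operations.

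**Removing the Reward Range.** Let $\rho$ be the largest reward that some feasible policy collects with positive probability. We have $\rho\ge x$ exactly when Algorithm 1 returns a positive value for the indicator rewards $[r_h(s,a)\ge x]$. Such a run has $\Lambda=O(HL)$. Binary search over the sorted rewards finds $\rho$ in $O(\log(2HSA))$ runs.

If $\rho=0$, every feasible policy is optimal. Otherwise $V^*\ge\rho\,p_{\min}^H$. Set to zero all rewards above $\rho$, which affects no feasible policy. Also set to zero all rewards below $\epsilon\rho\,p_{\min}^H/(4H)$, which lowers any value by at most $\epsilon V^*/4$.

Now $\Lambda=O(HL+\log(H/\epsilon))$, so a final run takes $\tilde O(H^4S^4AL/\epsilon^2)$ operations. Its policy has value at least
$$(1-\epsilon/4)\,e^{-\epsilon/4}\,V^*\ge(1-\epsilon/2)\,V^*\ge V^*/(1+\epsilon).\qquad∎$$

### C.2 Proof of Theorem 5

**Memory.** Consider the game with $m=2n+1$ bits and target $T=2^n-1$. The first bit is a player bit of weight zero. It is followed by $n$ coins with weights $1,2,\dots,2^{n-1}$, and then by $n$ player bits with the same weights. The player wins exactly by complementing every coin. Thus $\omega(G)=1$ and $V^*\ge\theta$, while $H=2n+2$ and $L=m2^n+1$.

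Let $\pi$ be feasible with $Q$ memory states. Fix the live states $s_{n+2},\dots,s_{m+1}$. The player's last $n$ bits are then a function of $q_{n+2}$, so they take at most $Q$ values. Each value wins against only one of the $2^n$ coin strings. Hence $\omega^\pi\le Q2^{-n}$.

By (3), $V^\pi\ge\theta/2$ requires $Q2^{-n}+4^{-m}\ge1/2$. As $Q$ is an integer, $Q\ge2^{n-1}=\Omega(L/\log L)$.

**Time.** Abboud et al. (2019) prove under SETH that for every $\eta'>0$ there is a $\zeta>0$ such that Subset Sum with $m$ items and target $T$ has no $O(T^{1-\eta'}2^{\zeta m})$-time algorithm.

Given a Subset Sum instance, discard the items larger than $T$ and view the rest as a sum game without coins. By Lemma 2, $V^*\ge\theta$ if a solution exists, and $V^*\le\theta/4$ otherwise. A $2$-approximation distinguishes these cases. Since $|M_G|=\mathrm{poly}(m,\log T)$ and $L\le2mT+1$, the assumed algorithm would solve Subset Sum in $\mathrm{poly}(m)\,T^{1-\eta/2}$ time, contradicting SETH. ∎
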